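# When Does Biased Compression Work in Distributed Optimization with Coupling Constraints?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Duan et al. (2025) proposed a compressed algorithm for resource allocation with coupled constraints. Their analysis omits biased compressors with relative error, such as sparsifiers. We show that these are governed by a controllability condition. If the weight matrix and the coupling matrices form a controllable pair, small step sizes handle every relative error below one. Otherwise a sharp threshold appears, above which the allocation can diverge exponentially however small the steps are. Over all problems and tunings, the threshold is exactly $1/2$. We then give a single-loop modification that removes the threshold. With one compressed message per iteration, it attains the optimal order of communication rounds, without additional logarithmic factors.

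## 1. Introduction

Devices in industrial networks share power, machine time and transport capacity, so their decisions are tied together by coupled constraints. Distributed algorithms enforce these constraints by exchanging prices, which must be compressed when bandwidth is scarce.

Biased compressors can make gradient descent diverge when they are applied directly (Beznosikov et al., 2020). In consensus optimization, the standard remedy is to compress differences and reduce the consensus step. This handles every contractive compressor (Koloskova et al., 2019; Liao et al., 2023). Michelusi et al. (2022) gave a general finite-bit framework. For networks with a server, He et al. (2023) obtained accelerated rates that are optimal up to logarithmic factors.

For coupled constraints, Yarmoshik et al. (2024) determined the optimal number of uncompressed rounds. Ren et al. (2025) obtained linear convergence by sending several states through spatio-temporal compressors. Duan et al. (2025) added difference compression and dynamic scaling to the method of Wang et al. (2020), so that only the price is sent. They treat unbiased absolute errors, unbiased relative errors and biased absolute errors.

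We ask what happens in the fourth case: *for which coupled constraints does this algorithm tolerate biased relative errors?* The contributions are as follows.

1. We show that reducing the steps handles all contractive compressors if and only if the network is controllable through the coupling matrices. We also find the exact threshold when it is not. To our knowledge, this link between compression and controllability is new.
2. We give an algorithm that needs $O\big((1-\theta)^{-1}\sqrt{\kappa_f\kappa_A\chi}\,\log(1/\epsilon)\big)$ rounds for every relative error $\theta<1$. Here $\kappa_f,\kappa_A,\chi$ are the condition numbers of the costs, the coupling and the network.

**Table 1.** Comparison with related work.

| Reference | Biased relative error | Coupled constraint | Rate |
|---|---|---|---|
| Liao et al. (2023) | any $\theta<1$ | × | linear |
| He et al. (2023) | any $\theta<1$ | × | optimal up to logarithms |
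| Yarmoshik et al. (2024) | no compression | ✓ | optimal order |
| Ren et al. (2025) | spatio-temporal class | ✓ | linear |
| Duan et al. (2025) | × | ✓ | linear |
| Theorems 1–2 | exact threshold | ✓ | linear |
| Theorem 3 | any $\theta<1$ | ✓ | optimal order |

Section 2 sets up the problem, and Section 3 describes the two algorithms. Section 4 states the results, Section 5 gives examples, and Section 6 concludes. The longer proofs are in the appendices. None of them uses the convergence theorems of Duan et al. (2025).

*Notations:* Bold vectors stack the agents' local vectors. $\|\cdot\|$ is the Euclidean or spectral norm, and $\|s\|_M^2=\langle Ms,s\rangle$. For a random vector $X$, we write $|X|=(\mathbb E\|X\|^2)^{1/2}$. At iteration $k$, $\Delta s=s_{k+1}-s_k$.

## 2. Problem Formulation and Preliminaries

### 2.1 Distributed Optimization

A network of $m\ge2$ agents solves
$$
\min_{\mathbf z}\ f(\mathbf z)=\sum_{i=1}^m f_i(z_i)\quad\text{s.t.}\quad\sum_{i=1}^mA_iz_i=\sum_{i=1}^mb_i,\tag{1}
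$$
where $z_i\in\mathbb R^d$ and $A_i\in\mathbb R^{n\times d}$.

**Assumption 1.** Each $f_i$ is $L_f$-smooth and $l_f$-strongly convex, and $[A_1,\dots,A_m]$ has full row rank.

An individual $A_i$ may be rank deficient. For example, $A_i=0$ describes an agent that has a demand but no supply. Put $\mathbf A=\operatorname{blkdiag}(A_1,\dots,A_m)$ and
$$
\rho_A=\|\mathbf A\|^2,\qquad \kappa_f=\frac{L_f}{l_f},\qquad \kappa_A=\frac{\rho_A}{\lambda_{\min}(\frac1m\sum_iA_iA_i^T)}.
$$

### 2.2 Basics of Graph Theory

**Assumption 2.** The weight matrix $W$ of the undirected communication graph is symmetric, stochastic and positive definite, and $\eta=\|W-\mathbf 1\mathbf 1^T/m\|<1$.

Let $\mathbf L=(I-W)\otimes I_n$ and $\chi=1/(1-\eta)$. The positive eigenvalues of $\mathbf L$ lie in $[1/\chi,1)$, and the rank assumption gives
$$
\ker\mathbf L\cap\ker\mathbf A^T=\{0\}.\tag{2}
$$
Let $\mathbf z^*$ solve (1), and let $\mathbf x^*\in\ker\mathbf L$ be the unique price with $\mathbf A^T\mathbf x^*=\nabla f(\mathbf z^*)$. Put $\mathbf y^*=\mathbf A\mathbf z^*$ and $\mathbf s^*=(\mathbf x^*,\mathbf y^*,\mathbf z^*)$.

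**Definition 1.** A *hidden mode* is a vector $\phi\ne0$ with $\mathbf A^T\phi=0$ and $\mathbf L\phi=\lambda\phi$ for some $\lambda$. The network is *controllable* if it has no hidden mode.

By the Hautus test, this is Kalman controllability of the pair $(W\otimes I_n,\mathbf A)$. By (2), every hidden mode has $0<\lambda<1$.

### 2.3 Compression Model

For $\theta\in[0,1)$ and $\sigma\ge0$, let $\mathcal Q(\theta,\sigma)$ be the class of compressors satisfying
$$
\mathbb E\|Q(v)-v\|^2\le\theta^2\|v\|^2+\sigma^2,\qquad v\in\mathbb R^n.
$$
Conditions of this form appear in Michelusi et al. (2022) and Liao et al. (2023). Each agent compresses its own block, with fresh randomness at every iteration.

Absolute-error compressors have $\theta=0$, and Top-$K$ has $\theta^2=1-K/n$. An unbiased compressor with relative variance $C$, once divided by $1+C$, has $\theta^2=C/(1+C)$.

Our negative results use *random-gain compressors*
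$$
Q(v)=cv+Dv,\qquad c\ne0.
$$
Here $D$ is diagonal, and its entries are centered with a common variance $\upsilon>0$. They are independent across coordinates, agents and iterations. Such a compressor has $\theta^2=|1-c|^2+\upsilon$ and $\sigma=0$. Random sparsification, which keeps each coordinate with probability $c\in(0,1)$, is an example.

If $n=d=2$ and every $A_i$ is a multiple of $I_2$, we identify $\mathbb R^2$ with $\mathbb C$. We then allow complex $c$ and regard hidden modes as vectors in $\mathbb R^m$.

## 3. Communication-efficient Distributed Algorithm Design

The algorithm of Duan et al. (2025) is
$$
\begin{aligned}
\mathbf x_{k+1}&=\mathbf x_k-\psi\mathbf L\hat{\mathbf x}_k+\tau(\mathbf y_k-\mathbf A\mathbf z_k),\\
\tau\mathbf y_{k+1}&=\tau\mathbf y_k-\psi\mathbf L\hat{\mathbf x}_{k+1},\\
\mathbf z_{k+1}&=\mathbf z_k-\gamma\nabla f(\mathbf z_k)+\gamma\mathbf A^T(2\mathbf x_{k+1}-\mathbf x_k),\\
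\hat{\mathbf x}_k&=\mathbf h_k+r_kQ\big((\mathbf x_k-\mathbf h_k)/r_k\big),\\
\mathbf h_{k+1}&=(1-\alpha)\mathbf h_k+\alpha\hat{\mathbf x}_k .
\end{aligned}\tag{3}
$$
It starts from $\mathbf y_0=\mathbf b$ and $\mathbf x_0=\hat{\mathbf x}_0=\mathbf h_0=0$, $\mathbf z_0=0$. The parameters are $\psi,\tau,\gamma>0$, $\alpha\in(0,1]$ and $r_k^2=r_0^2\xi^k$ with $\xi\in(0,1)$. Write $\mathbf s_k=(\mathbf x_k,\mathbf y_k,\mathbf z_k)$. *Linear convergence* means that $|\mathbf s_k-\mathbf s^*|$ decays geometrically.

Along a hidden mode, (3) reduces to
$$
x_{k+1}-2x_k+x_{k-1}=-\psi\lambda(2\hat x_k-\hat x_{k-1}).
$$
This is an oscillator whose only damping comes from extrapolating $\hat x$ by one step. A mean gain $c<1$ makes $\hat x$ lag behind a slowly varying $x$ by $(1-c)/(\alpha c)$ steps. Both effects are proportional to $\psi$, so reducing $\psi$ does not change their balance. Section 4 makes this rigorous.

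### 3.1 Algorithm Development

We change (3) in three ways. Agents transmit an extrapolated price $\mathbf p_k$ and use its decoded value in both the network update and their own allocation. The whole step is relaxed. Finally, the state is pulled toward a slowly moving local anchor $\bar{\mathbf s}_k$:
$$
\begin{aligned}
\mathbf p_k&=\mathbf x_k+2\tau(\mathbf y_k-\mathbf A\mathbf z_k),\\
\hat{\mathbf p}_k&=\hat{\mathbf p}_{k-1}+r_kQ\big((\mathbf p_k-\hat{\mathbf p}_{k-1})/r_k\big),\\
\mathbf u_k&=\Big(\tau(\mathbf y_k-\mathbf A\mathbf z_k),\ -\tfrac1{8\tau}\mathbf L\hat{\mathbf p}_k,\ \operatorname{prox}_{\gamma f}(\mathbf z_k+\gamma\mathbf A^T\hat{\mathbf p}_k)-\mathbf z_k\Big),\\
\mathbf s_{k+1}&=\mathbf s_k+\beta\mathbf u_k-\beta\nu(\mathbf s_k-\bar{\mathbf s}_k),\\
\bar{\mathbf s}_{k+1}&=\bar{\mathbf s}_k+\delta(\mathbf s_k-\bar{\mathbf s}_k).
\end{aligned}\tag{4}
$$
The initialization is $\mathbf s_0=\bar{\mathbf s}_0=(0,\mathbf b,0)$ and $\hat{\mathbf p}_{-1}=0$. Each agent sends one compressed vector per iteration. The map $\operatorname{prox}_{\gamma f}=(I+\gamma\nabla f)^{-1}$ is local, and it is explicit for quadratic costs.

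The direction $\mathbf u_k$ is a step of the method of Chambolle and Pock (2011). Auxiliary variables were used to damp saddle-point oscillations by Holding and Lestas (2017). Our anchor also provides acceleration, as the restarts of Applegate et al. (2023) do for linear programs.

## 4. Convergence Analysis

Assumptions 1–2 hold throughout. Lemma 1 bounds the compression error, and Lemma 2 is a small-gain criterion. Lemma 3 shows that an unstable hidden mode also destabilizes the allocation.

Let $\mathbf p_k$ denote the transmitted signal. Thus $\mathbf p_k=\mathbf x_k$ in (3), while (4) corresponds to $\alpha=1$ and $\mathbf h_k=\hat{\mathbf p}_{k-1}$. Define
$$
v_k=\mathbf p_k-\mathbf h_k,\quad \varepsilon_k=\hat{\mathbf p}_k-\mathbf p_k,\quad q=\alpha(1-\theta),\quad \varsigma_k=\sqrt m\,\sigma r_k .
$$

**Lemma 1.** For $Q\in\mathcal Q(\theta,\sigma)$,
$$
|\varepsilon_k|^2\le\theta^2|v_k|^2+\varsigma_k^2,\qquad |v_{k+1}|^2\le(1-q)|v_k|^2+\frac{(|\Delta\mathbf p|+\varsigma_k)^2}{q}.
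$$

*Proof.* The first bound is the compressor inequality summed over the agents. Since $v_{k+1}=(1-\alpha)v_k-\alpha\varepsilon_k+\Delta\mathbf p$, we have $|v_{k+1}|\le(1-q)|v_k|+|\Delta\mathbf p|+\varsigma_k$. Convexity of the square gives the second bound. ∎

**Lemma 2.** Suppose that numbers $a_k\ge0$ satisfy
$$
a_{k+1}\le(1-c_0)a_k-c_1|\Delta\mathbf p|^2+c_2|\varepsilon_k|^2,
$$
where $c_0,c_1,c_2>0$ and $c_2\theta^2<c_1q^2$. Then $a_k$ decays geometrically.

*Proof.* Choose $c_3\in(c_2\theta^2/q^2,c_1)$. By Lemma 1 and Young's inequality,
$$
a_{k+1}+c_3q|v_{k+1}|^2\le(1-c_0)a_k+(c_3q-c_3q^2+c_2\theta^2)|v_k|^2+O(\xi^k).
$$
Hence $a_k+c_3q|v_k|^2$ contracts, up to a geometrically decaying term. ∎

**Lemma 3.** Run (3) with a random-gain compressor. Let $\phi$ be a hidden mode with eigenvalue $\lambda$ and $\phi^T\mathbf b\ne0$. If
$$
P(\zeta)=(\zeta-1)^2(\zeta-1+\alpha c)+\psi\lambda c\,(2\zeta-1)(\zeta-1+\alpha)
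$$
has a root $\zeta_0$ with $|\zeta_0|>1$, then $\limsup_k|\mathbf z_k|^{1/k}\ge|\zeta_0|$.

*Proof.* See Appendix A. ∎

We say that the allocation *diverges exponentially* if $\limsup_k|\mathbf z_k|^{1/k}>1$. The first theorem gives two sufficient conditions for convergence.

**Theorem 1.** Let $\tau=\gamma=t$ and $\psi=t^2$. Suppose that either

- (i) $\theta<\alpha/(1+\alpha)$, or
- (ii) the network is controllable and $\theta<1$.

Then there is $t_0>0$ such that (3) converges linearly for all $t\le t_0$, all $\mathbf b$, all $\sigma,r_0,\xi$, and all $Q\in\mathcal Q(\theta,\sigma)$. In case (i), $t_0$ depends only on $\theta,\alpha,L_f,l_f,\rho_A$, and not on the graph.

*Proof.* See Appendix B. ∎

The second theorem shows that these conditions are sharp.

**Theorem 2.**

(i) Let $\phi$ be a hidden mode with $\phi^T\mathbf b\ne0$. Take any random-gain compressor with $0<c<1/(1+\alpha)$. Then the allocation of (3) diverges exponentially for all $\tau,\gamma,r_0,\xi$ and all $\psi$ with
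$$
(1-\alpha^2)c\,\psi\le\alpha(1-c-\alpha c).\tag{5}
$$
This includes all sufficiently small $\psi$, and all $\psi$ if $\alpha=1$.

(ii) Consider the path $1-2-3$ with edge weights $1/4$. Let $n=d=2$, $A_2=I_2$, $A_1=A_3=0$ and $b_1\ne b_3$. For every $\alpha\in(0,1]$ and $\psi>0$, some $Q\in\mathcal Q(1/2,0)$ makes the allocation diverge exponentially for all $\tau,\gamma,r_0,\xi$.

*Proof.* See Appendix C. ∎

Call a tuning of (3) *$\theta$-safe* if it gives linear convergence for every $\mathbf b$ and every $Q\in\mathcal Q(\theta,0)$.

**Corollary 1.**

(i) Fix $\alpha$, and let $\theta\in[0,1)$ with $\theta\ne\alpha/(1+\alpha)$. There are $\theta$-safe tunings with arbitrarily small $\psi$ if and only if the network is controllable or $\theta<\alpha/(1+\alpha)$.

(ii) Every problem admits a $\theta$-safe tuning if and only if $\theta<1/2$.

*Proof.* Sufficiency follows from Theorem 1, with $\alpha>\theta/(1-\theta)$ in (ii). For necessity in (i), choose $c\in(1-\theta,1/(1+\alpha))$ and a small variance $\upsilon$ in Theorem 2(i). Necessity in (ii) is Theorem 2(ii). ∎

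**Remark 1.** The obstruction is robust. Fix any tuning and take $f_i=\frac12\|\cdot\|^2$ in Theorem 2(ii). Divergence persists for $A_1=A_3=aI_2$ with $a>0$ small (Appendix C). So even if every $A_i$ is invertible, no tuning based only on $W$, $L_f$, $l_f$, $\rho_A$ and an upper bound on $\kappa_A$ is always $1/2$-safe.

Algorithm (4) has no such threshold. Put $\mathcal K=\sqrt{\kappa_f\kappa_A\chi}$ and
$$
V_k=\|\mathbf x_k-\mathbf x^*\|^2+8\tau^2\|\mathbf y_k-\mathbf y^*\|_{\mathbf L^\dagger}^2+\frac\tau\gamma\|\mathbf z_k-\mathbf z^*\|^2 .
$$

**Theorem 3.** Let $Q\in\mathcal Q(\theta,\sigma)$ and $q=1-\theta$. Run (4) with
$$
\gamma=\frac{\chi}{l_f\mathcal K},\quad\tau=\frac1{8\gamma\rho_A},\quad\beta=\frac q8,\quad\nu=\frac1{90\mathcal K},\quad\delta=\frac{\beta\nu}{24},\quad\xi=1-\frac\delta8 .
$$
Then, for every $k$,
$$
\mathbb EV_k\le\Big(9V_0+\frac{40m\sigma^2r_0^2}{q\delta}\Big)\xi^k,\qquad
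\sum_{j<k}\frac{|v_j|^2}{r_j^2}\le\frac{28V_0}{qr_0^2}+\frac{16m\sigma^2k}{q^2}.\tag{6}
$$
In particular, if $m\sigma^2r_0^2\le q\delta V_0$ and $\epsilon\le1/2$, then $\mathbb EV_k\le\epsilon V_0$ after
$$
O\Big(\frac{\sqrt{\kappa_f\kappa_A\chi}}{1-\theta}\log\frac1\epsilon\Big)
$$
rounds. The implied constant is absolute, and we have not optimized it.

*Proof.* See Appendix D. ∎

**Remark 2.** Yarmoshik et al. (2024, Theorem 2) prove that first-order span methods need $\Omega(\mathcal K\log(1/\epsilon))$ uncompressed rounds in the worst case, however many local steps they take. Now let a coin shared by all agents erase a whole round with probability $\theta^2$. This compressor belongs to $\mathcal Q(\theta,0)$ and is covered by Theorem 3. It leaves only a fraction $1-\theta^2\le2(1-\theta)$ of the rounds usable. “Optimal order” refers to this comparison, in which local computation is not counted.

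**Remark 3.** For deterministic or probabilistic rounding to integers, take $\theta=0$ and $\sigma^2=n$. Choose $mnr_0^2$ within a constant factor of $\delta V_0$. For $k\ge1/\delta$, (6) bounds the mean squared quantizer input by an absolute constant, on average over coordinates, agents and iterations. An integer $j$ has a prefix code of length $O(\log(2+|j|))$. Hence $O(1)$ bits per coordinate per round suffice on average. At the same convergence rate, the general bound of Michelusi et al. (2022) is $O(\log(1+\mathcal K))$.

## 5. Numerical Examples

The following cases are computed directly from the results above. No simulation is involved.

**Case 1.** Take the path of Theorem 2(ii) with $n=d=1$ and $(A_1,A_2,A_3)=(0,1,0)$. This is one generator between two loads, and we assume $b_1\ne b_3$. The vector $(1,0,-1)$ is a hidden mode with $\lambda=1/4$. Let $\alpha=\psi=1$, and keep each coordinate with probability $1/4$. Then
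$$
P(\zeta)=\zeta^3-\tfrac{21}8\zeta^2+\tfrac{39}{16}\zeta-\tfrac34 .
$$
Its complex roots have modulus about $1.074$, so the allocation diverges. By Theorem 2(i), no other choice of $\psi,\tau,\gamma$ helps.

**Case 2.** Move the generator to agent 1. The eigenvectors of $\mathbf L$ are $(1,1,1)$, $(1,0,-1)$ and $(1,-2,1)$, and none vanishes at agent 1. The network is now controllable, so the same compressor gives linear convergence with small steps. The numbers $\kappa_f,\kappa_A,\chi$ are the same as in Case 1.

**Case 3.** On a complete graph with equal weights, a hidden mode is a nonzero family $\phi_i\in\ker A_i^T$ with $\sum_i\phi_i=0$. One exists whenever $\sum_i(n-\operatorname{rank}A_i)>n$. Good connectivity therefore does not prevent the failure. Symmetry is a familiar cause of uncontrollability in networks (Rahmani et al., 2009).

## 6. Conclusion

Controllability decides whether small steps protect algorithm (3) against all contractive compressors. Without it, the threshold on the relative error is $\alpha/(1+\alpha)$, and no tuning improves the worst-case threshold of $1/2$. Algorithm (4) removes the threshold and attains the optimal order of rounds, at the price of a local proximal step. These thresholds concern whole classes of compressors. For Top-$K$ in (3), we have shown that $K>3n/4$ always suffices, but its exact threshold remains open.

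## Appendix A. Proof of Lemma 3

The scaling factor cancels, and $\hat{\mathbf x}_k=\mathbf h_k+cv_k+\mathbf n_k$ with $\mathbf n_k=D_kv_k$.

**Step 1: the compressor input grows.** Let $X,Y,H,V,\hat X$ be the transforms $\sum_k\zeta^{-k}\phi^T\mathbb E[\,\cdot_k]$ of $\mathbf x,\mathbf y,\mathbf h,v,\hat{\mathbf x}$. Put $\ell=\psi\lambda$. Since $\phi^T\mathbf A=0$, (3) gives, for large $|\zeta|$,
$$
(\zeta-1)X=\tau Y-\ell\hat X,\qquad(\zeta-1)\tau Y=\zeta(\tau\phi^T\mathbf b-\ell\hat X),
$$
$$
(\zeta-1)H=\alpha cV,\qquad X=H+V,\qquad\hat X=H+cV.
$$
Elimination yields
$$
V(\zeta)=\frac{\zeta(\zeta-1)\,\tau\phi^T\mathbf b}{P(\zeta)}.
$$
This has a pole at $\zeta_0$. Therefore $\limsup_k|v_k|^{1/k}\ge|\zeta_0|$.

**Step 2: the growth reaches the allocation.** It suffices to show that, for any $\varrho\ge1$, the bound $|\mathbf z_k|=O(\varrho^k)$ implies $|v_k|=O(\varrho^k)$. This step does not use the hidden mode.

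Assume $|\mathbf z_k|=O(\varrho^k)$. The $\mathbf z$-update and smoothness give $|\mathbf A^T(2\mathbf x_{k+1}-\mathbf x_k)|=O(\varrho^k)$. Hence $|\mathbf A^T\mathbf x_k|=O(\varrho^k)$.

Let $\mathcal F_k$ be generated by $D_0,\dots,D_k$, and put $\partial_kZ=\mathbb E[Z|\mathcal F_k]-\mathbb E[Z|\mathcal F_{k-1}]$. Then $|\partial_kZ|\le|Z|$. The operator $\partial_k$ fixes $\mathbf n_k$. It annihilates $\mathbf x_k,\mathbf y_{k-1},\mathbf h_k,\mathbf z_k$ and every $\mathbf n_j$ with $j\ne k$.

The updates of $(\mathbf x,\mathbf y,\mathbf h)$ form a linear time-invariant system driven by $\mathbf n$ and $\mathbf z$. So for each fixed $j\ge1$,
$$
\partial_k\mathbf x_{k+j}=\pi_j(\mathbf L)\mathbf n_k+R_{k,j},
$$
where $\pi_j$ is a polynomial and $R_{k,j}$ is a fixed linear function of $\partial_k\mathbf z_{k+1},\dots,\partial_k\mathbf z_{k+j-1}$. It follows that $|\mathbf A^T\pi_j(\mathbf L)\mathbf n_k|=O(\varrho^k)$.

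Rewrite the first line of (3) as
$$
\mathbf x_{k+1}=\mathbf x_k+\tau\mathbf y_{k-1}-2\psi\mathbf L\hat{\mathbf x}_k-\tau\mathbf A\mathbf z_k .
$$
Induction shows that $\pi_j(0)=0$ and that $\pi_j$ has degree $j$, with leading coefficient $(-2\psi)^jc^{j-1}\ne0$. Thus the $\pi_j$ span all polynomials without constant term. The orthogonal projection $\Pi$ onto $\operatorname{range}\mathbf L$ is such a polynomial in $\mathbf L$. Consequently $|\mathbf A^T\Pi\mathbf n_k|=O(\varrho^k)$.

By independence of the entries of $D_k$,
$$
|\mathbf A^T\Pi\mathbf n_k|^2=\upsilon\sum_{i=1}^m\sum_{l=1}^n\big\|\mathbf A^T\big((e_i-\mathbf 1/m)\otimes e_l\big)\big\|^2\,|v_{k,il}|^2,
$$
where $e_i,e_l$ are standard basis vectors. No entry of $e_i-\mathbf 1/m$ is zero, and $A_j^Te_l\ne0$ for some $j$ by Assumption 1. Every coefficient in the sum is therefore positive, and $|v_k|=O(\varrho^k)$. ∎

## Appendix B. Proof of Theorem 1

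Put $U=\mathbf L^{1/2}$, $x_k=\mathbf x_k-\mathbf x^*$, $z_k=\mathbf z_k-\mathbf z^*$ and $g_k=\nabla f(\mathbf z_k)-\nabla f(\mathbf z^*)$. Set $\mathbf y_{-1}=\mathbf y_0$. Since $\sum_iy_{i,k}=\sum_ib_i$ for all $k$, there is a unique $w_k\in\operatorname{range}U$ with $Uw_k=\mathbf y_{k-1}-\mathbf y^*$. Algorithm (3) becomes
$$
\begin{aligned}
\Delta w&=-tU(x_k+\varepsilon_k),\\
\Delta x&=tU(w_{k+1}+\Delta w)-t\mathbf Az_k,\\
\Delta z&=-tg_k+t\mathbf A^T(x_k+2\Delta x).
\end{aligned}\tag{7}
$$
The state $s=(x,w,z)$ lies in $\mathcal H=\mathbb R^{mn}\times\operatorname{range}\mathbf L\times\mathbb R^{md}$. On $\mathcal H$, define the skew-symmetric map $Js=(Uw-\mathbf Az,\,-Ux,\,\mathbf A^Tx)$.

**Case (i).** The hypothesis is equivalent to $\theta<q$. Fix $\mu\in(\theta^2/q^2,1)$. Then fix $\omega>0$ with
$$
2\omega\le1-\mu,\qquad(1+2\omega)\theta^2<(\mu-2\omega)q^2 .
$$
Define
$$
M=\begin{bmatrix}I&-tU&-t\mathbf A\\-tU&I&0\\-t\mathbf A^T&0&I\end{bmatrix},\qquad E_k=\|s_k\|_M^2-\mu t\langle x_k,Uw_k\rangle .
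$$
Since $\|U\|\le1$, we have $\frac12\|s_k\|^2\le E_k\le2\|s_k\|^2$ when $t$ is small in terms of $\rho_A$.

By (7), $M\Delta s=tJs_{k+1}-t(0,U\varepsilon_k,g_k)$. Skew-symmetry of $J$ then gives
$$
E_{k+1}-E_k=-\|\Delta s\|_M^2-2t\langle g_k,z_{k+1}\rangle-\langle tUw_{k+1},2\varepsilon_k+\mu\Delta x\rangle-\mu\langle tUx_k,\Delta w\rangle .
$$
Substitute $tUw_{k+1}=\Delta x-tU\Delta w+t\mathbf Az_k$ and $tUx_k=-\Delta w-tU\varepsilon_k$. This yields
$$
\begin{aligned}
E_{k+1}-E_k={}&-(1+\mu)\|\Delta x\|^2-(1-\mu)\|\Delta w\|^2-\|\Delta z\|^2\\
&-2\langle\Delta x,\varepsilon_k\rangle-2t\langle g_k,z_k\rangle+tR_k,
\end{aligned}
$$
where
$$
\begin{aligned}
R_k={}&2\langle\Delta x,U\Delta w+\mathbf A\Delta z\rangle-2\langle g_k,\Delta z\rangle\\
&+\langle U\Delta w-\mathbf Az_k,2\varepsilon_k+\mu\Delta x\rangle+\mu\langle U\varepsilon_k,\Delta w\rangle .
\end{aligned}
$$

Let $S_k=\|\Delta s\|^2+\|\varepsilon_k\|^2$. Young's inequality and $\|g_k\|\le L_f\|z_k\|$ give $R_k\le l_f\|z_k\|^2+CS_k$, where $C$ depends only on $L_f,l_f,\rho_A$. Also $\langle g_k,z_k\rangle\ge l_f\|z_k\|^2$ and $-2\langle\Delta x,\varepsilon_k\rangle\le\|\Delta x\|^2+\|\varepsilon_k\|^2$. For $Ct\le\omega$, we obtain
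$$
E_{k+1}\le E_k-(\mu-2\omega)\|\Delta x\|^2+(1+2\omega)\|\varepsilon_k\|^2-\big(\omega S_k+tl_f\|z_k\|^2\big).
$$

Equations (7) express $Uw_k$, $Ux_k$ and $\mathbf A^Tx_k$ linearly in terms of $\Delta s,\varepsilon_k,z_k,g_k$. By (2) and $w_k\in\operatorname{range}U$, the last bracket is therefore at least $c_0E_k$ for some constant $c_0>0$. Take expectations and apply Lemma 2. The restrictions on $t$ did not involve the graph.

**Case (ii).** Let $Zs=(0,0,z)$. We first show that $J-Z$ is Hurwitz on $\mathcal H$.

Let $s$ be a complex eigenvector whose eigenvalue has nonnegative real part. Since $\operatorname{Re}\langle s,(J-Z)s\rangle=-\|z\|^2$, we have $z=0$, and the eigenvalue is $i\omega$ with $\omega$ real. Then
$$
Uw=i\omega x,\qquad-Ux=i\omega w,\qquad\mathbf A^Tx=0.
$$
Thus $\mathbf Lx=\omega^2x$, and controllability forces $x=0$. Then $Uw=0$, so $w=0$, a contradiction.

Choose $H_0\succ0$ with $\langle H_0s,(J-Z)s\rangle=-\|s\|^2$. Below, $C$ denotes constants independent of $t\le1$ and of $\mathbf b$. For $F_k=Js_k-(0,0,g_k)$,
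$$
\langle H_0s_k,F_k\rangle\le-\|s_k\|^2+C\|s_k\|\|z_k\|,\qquad\langle s_k,F_k\rangle\le-l_f\|z_k\|^2 .
$$
Adding a large multiple of $I$ to $H_0$ gives $H\succ0$ with $\langle Hs_k,F_k\rangle\le-\frac12\|s_k\|^2$.

By (7), $\|\Delta s-tF_k\|\le C(t^2\|s_k\|+t\|\varepsilon_k\|)$. So for $E_k=\|s_k\|_H^2$ and small $t$,
$$
E_{k+1}\le E_k-\tfrac t2\|s_k\|^2+Ct\|\varepsilon_k\|^2,\qquad\|\Delta x\|^2\le Ct^2(\|s_k\|^2+\|\varepsilon_k\|^2).
$$
Combining the two bounds gives
$$
E_{k+1}\le E_k-\tfrac t4\|s_k\|^2-\frac{\|\Delta x\|^2}{4Ct}+\big(C+\tfrac14\big)t\|\varepsilon_k\|^2 .
$$
In the notation of Lemma 2, $c_2/c_1=O(t^2)$. The lemma therefore applies to $\mathbb EE_k$ for all small $t$. ∎

## Appendix C. Proof of Theorem 2

By Lemma 3, it suffices to find a root of $P$ outside the closed unit disc.

**Part (i).** Put $g=\psi\lambda c$. Then $P=\zeta^3+a_2\zeta^2+a_1\zeta+a_0$ with
$$
a_2=2g-3+\alpha c,\quad a_1=3-2\alpha c-g(3-2\alpha),\quad a_0=g(1-\alpha)-1+\alpha c .
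$$
Its roots satisfy
$$
\prod_{i<j}(1-\zeta_i\zeta_j)=1-a_1+a_0a_2-a_0^2=g\big[(1-\alpha^2)g-\alpha(1-c-\alpha c)\big].
$$
If all roots of a real cubic lie in the closed unit disc, the left side is nonnegative. The right side is negative, by (5), $\lambda<1$ and $c<1/(1+\alpha)$. So some root lies outside the disc.

**Part (ii).** The vector $\phi=(1,0,-1)$ is a hidden mode with $\lambda=1/4$ and $\phi^T\mathbf b\ne0$. Put $\ell=\psi/4$ and $u=1/(\zeta-1)$. Then $|\zeta|>1$ is equivalent to $\operatorname{Re}u>-1/2$, and
$$
\frac{P(\zeta)}{(\zeta-1)^3}=1-c+cR(u),\qquad R(u)=\big(1+\ell(2u+u^2)\big)(1+\alpha u).
$$
So $\zeta$ is a root when $c=1/(1-R(u))$. This gain satisfies $|c-1|<1/2$ exactly when
$$
3|R(u)|^2+2\operatorname{Re}R(u)-1<0.\tag{8}
$$
It remains to find $u\ne0$ with $\operatorname{Re}u>-1/2$ that satisfies (8). A small variance $\upsilon$ then places the compressor in $\mathcal Q(1/2,0)$.

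If $\ell>4/3$, the first factor of $R$ vanishes at some $u\in(-1/2,0)$, and (8) holds there.

If $\ell\le4/3$, put $p=1-3\ell/4\in[0,1)$ and $u_0=-\frac12+i\sqrt{p/\ell}$. Then
$$
R(u_0)=-\alpha p+i\sqrt{p\ell}\,(1-\alpha/2).
$$
At $u_0$, the left side of (8) equals
$$
3\alpha^2p^2+p(1-p)(2-\alpha)^2-2\alpha p-1 .
$$
This expression is convex in $\alpha$. It equals $-(2p-1)^2\le0$ at $\alpha=0$ and $(2p+1)(p-1)<0$ at $\alpha=1$. Hence it is negative for all $\alpha\in(0,1]$. Moving $u_0$ slightly to the right completes the proof. ∎

*Proof of Remark 1.* Let $f_i=\frac12\|\cdot\|^2$ and $A_1=A_3=aI_2$. The mean difference between agents 1 and 3 obeys a closed linear recursion whose coefficients are continuous in $a$. As $a\to0$, its rational transform converges uniformly to $V$ on a small circle around $\zeta_0$. For small $a$, it must therefore have a pole inside that circle. Step 2 of Appendix A transfers the resulting growth to $\mathbf z_k$. Throughout this family, $\rho_A=1$ and $\kappa_A\le3$ for $a\le1$. ∎

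## Appendix D. Proof of Theorem 3

**Step 1: a compressed step is an exact step from a perturbed state.** Put $B=(\mathbf L/8)^{1/2}$ and $N=\sqrt{\tau\gamma}\,\mathbf A$, so that $\|B\|^2,\|N\|^2\le1/8$. Algorithm (4) preserves $\sum_iy_i=\sum_ib_i$ in both $\mathbf s_k$ and $\bar{\mathbf s}_k$. We may therefore use coordinates $s=(x,w,z)\in\mathcal H$ defined by
$$
x=\mathbf x-\mathbf x^*,\qquad Bw=\tau(\mathbf y-\mathbf y^*),\qquad z=\sqrt{\tau/\gamma}\,(\mathbf z-\mathbf z^*).
$$
In these coordinates, $V_k=\|s_k\|^2$.

Let $G(z)=\sqrt{\tau\gamma}\,(\nabla f(\mathbf z)-\nabla f(\mathbf z^*))$. Define $u(s)=(u_x,u_w,u_z)$ by
$$
u_x=Bw-Nz,\quad u_w=-B(x+2u_x),\quad u_z=N^T(x+2u_x)-G(z+u_z).
$$
Since $u_x$ does not depend on $x$, the direction used in (4) is exactly $u(s_k+(\varepsilon_k,0,0))$.

As in He and Yuan (2012), this step has a proximal-point form. Direct substitution gives $Mu(s)=-F(s+u(s))$, where
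$$
M=\begin{bmatrix}I&B&-N\\B&I&0\\-N^T&0&I\end{bmatrix},\qquad F(s)=\big(Nz-Bw,\ Bx,\ G(z)-N^Tx\big).
$$
Here $\frac12I\preceq M\preceq\frac32I$ and $u(0)=0$. Since $F$ is monotone,
$$
\langle u(s)-u(s'),s-s'\rangle_M\le-\|u(s)-u(s')\|_M^2 .\tag{9}
$$

**Step 2: an error bound.** Write $F(s)=(F_1,F_2,F_3)$ and $\Gamma=\langle G(z),z\rangle=\langle F(s),s\rangle$. Strong convexity and cocoercivity of $\nabla f$ give
$$
\|z\|^2\le\frac{\Gamma}{\gamma l_f}=\frac{\mathcal K\Gamma}\chi,\qquad\|G(z)\|^2\le\gamma L_f\Gamma=\frac{\mathcal K\Gamma}{\kappa_A}.
$$
Split $x=x_\parallel+x_\perp$ with $x_\parallel\in\ker\mathbf L$ and $x_\perp\in\operatorname{range}\mathbf L$. Using $N^Tx_\parallel=G(z)-F_3-N^Tx_\perp$, we obtain
$$
\begin{aligned}
\|w\|^2&\le8\chi\|Nz-F_1\|^2\le2\mathcal K\Gamma+16\chi\|F_1\|^2,\\
\|x_\perp\|^2&\le8\chi\|F_2\|^2,\\
\|x_\parallel\|^2&\le8\kappa_A\|N^Tx_\parallel\|^2\le24\mathcal K\Gamma+24\kappa_A\big(\|F_3\|^2+\chi\|F_2\|^2\big).
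\end{aligned}
$$
Adding these bounds gives $\|s\|^2\le27\mathcal K\|F(s)\|\|s\|+32\mathcal K^2\|F(s)\|^2$. Hence $\|s\|\le29\mathcal K\|F(s)\|$. Applying this at $s+u(s)$ yields
$$
\|s\|_M\le\big(\tfrac32\cdot29\mathcal K+1\big)\|u(s)\|_M\le45\mathcal K\|u(s)\|_M.\tag{10}
$$

**Step 3: contraction.** In this step, norms and inner products on $\mathcal H$ are those of $M$. Note that $\|(\varepsilon_k,0,0)\|_M=\|\varepsilon_k\|$.

By (9), $-u$ is monotone and Lipschitz. Its resolvent $T=(I-u/\nu)^{-1}$ is therefore defined on all of $\mathcal H$. Both $T$ and $I-T$ are nonexpansive and vanish at $0$. Since $u(Ts)=\nu(Ts-s)$, (10) gives
$$
\|Ts\|\le45\mathcal K\nu\|s-Ts\|\le\tfrac12\|s\|.
$$

Define
$$
e_k=s_k-T\bar s_k,\qquad E_k=\|e_k\|^2+\|\bar s_k\|^2,\qquad\Xi=u(s_k+(\varepsilon_k,0,0))-u(T\bar s_k).
$$
Then $\Delta s=\beta(\Xi-\nu e_k)$. Inequality (9) and the Cauchy–Schwarz inequality give
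$$
2\langle\Xi,e_k\rangle\le-\|\Xi\|^2+\|\varepsilon_k\|^2,\qquad\|\Delta s\|^2\le\beta^2(1+\nu)\big(\|\Xi\|^2+\nu\|e_k\|^2\big).
$$
Since $\beta\nu=24\delta$ and $\frac1{1+\nu}-\beta\ge\frac12$, it follows that
$$
\|e_k+\Delta s\|^2\le(1-24\delta)\|e_k\|^2-\frac{\|\Delta s\|^2}{2\beta}+\beta\|\varepsilon_k\|^2 .
$$

Next, $\|T\bar s_{k+1}-T\bar s_k\|\le\delta\|s_k-\bar s_k\|\le\delta(\|e_k\|+\|\bar s_k\|)$. Young's inequality with parameter $12\delta$, together with $\delta\le1/24$, gives
$$
\|e_{k+1}\|^2\le(1-12\delta)\|e_k\|^2-\frac{\|\Delta s\|^2}{2\beta}+2\beta\|\varepsilon_k\|^2+\frac\delta4E_k .
$$
The anchor satisfies $\|\bar s_{k+1}\|\le(1-\delta/2)\|\bar s_k\|+\delta\|e_k\|$. By convexity,
$$
\|\bar s_{k+1}\|^2\le(1-\delta/2)\|\bar s_k\|^2+2\delta\|e_k\|^2 .
$$
Adding the last two displays gives
$$
E_{k+1}\le(1-\delta/4)E_k-\frac{\|\Delta s\|_M^2}{2\beta}+2\beta\|\varepsilon_k\|^2.\tag{11}
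$$

**Step 4: the compression error.** We return to Euclidean norms. Since $\Delta\mathbf p=\Delta x+2(B\Delta w-N\Delta z)$,
$$
\|\Delta\mathbf p\|^2\le2\|\Delta s\|^2\le4\|\Delta s\|_M^2 .
$$
Let $\Phi_k=\mathbb EE_k+\frac12|v_k|^2$. Combine (11) with Lemma 1, using $\beta=q/8$ and $\delta\le q$. The terms in $|\Delta\mathbf p|^2$ cancel, and
$$
\Phi_{k+1}\le(1-\delta/4)\Phi_k-\frac q8|v_k|^2+\frac{2m\sigma^2r_k^2}q.\tag{12}
$$

Initially, $E_0\le2\|s_0\|_M^2\le3V_0$ and $\|v_0\|^2=4\|u_x(s_0)\|^2\le V_0$. Hence $\Phi_0\le\frac72V_0$. Moreover,
$$
V_k\le2\big(\|e_k\|_M+\tfrac12\|\bar s_k\|_M\big)^2\le\tfrac52E_k .
$$
Iterating (12) gives
$$
\Phi_k\le\Big(\Phi_0+\frac{16m\sigma^2r_0^2}{q\delta}\Big)\xi^k,
$$
which proves the first bound in (6). Dividing (12) by $r_{k+1}^2$ and summing over $k$ proves the second. The round count follows because $1-\xi$ is an absolute constant times $q/\mathcal K$. ∎
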